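# Mixtures of Low Rank Matrices and Tensors: Polynomial Time Recovery from Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed low rank regression, each response is a linear measurement of one of $K$ unknown low rank matrices, and the learner is not told which. Known guarantees need either a starting point near the truth or components that do not cancel on average. We show that neither is needed when the measurements are Gaussian and of rank one. For every fixed rank, every mixture of $K$ matrices of size $p\times p$, with weights at least $1/\mathrm{poly}(K)$, can be recovered in polynomial time from $p\cdot\mathrm{poly}(K)$ samples, up to logarithmic factors in the accuracy. There is no separation, incoherence or conditioning assumption, and the same holds for tensors of any fixed order. For matrices of arbitrary rank $r$, about $pr^2\,\mathrm{poly}(K)$ samples suffice, and the time is polynomial for every fixed $K$. The error is at most a polynomial factor times the noise level, and we prove that a factor nearly linear in $K$ is unavoidable. For well separated matrices we obtain the minimax rate.

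## 1 Introduction

This paper gives efficient algorithms for mixed low rank regression with any number of components. Each sample is a measurement $\langle X,\Gamma_k\rangle$ of one of $K$ unknown low rank matrices or tensors, and the index $k$ is hidden. Yi and Caramanis (2015) began the theory of this problem. They treat two components $\pm\Gamma$ and a design with independent Gaussian entries, and prove that regularized EM converges when started within $\|\Gamma\|/1600$ of the truth.

Can such mixtures be learned with no starting point, from a number of samples linear in the side length $p$? We answer this for the Gaussian rank-one design $X=x_1x_2^\top$ of Cai and Zhang (2015), and for its tensor analogue. For fixed rank the answer is yes for *every* mixture, at a cost polynomial in the inverse of the smallest weight. The components may share subspaces, cancel on average, be ill conditioned, or lie arbitrarily close together.

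The algorithm keeps a list of candidates and halves their error in each round, on the kind of schedule that Yi and Caramanis use for their regularization parameter. A round multiplies the length of the list by $\mathrm{poly}(K)$, so the list must be cut back. For vectors, one can test whether a candidate is close to a component. For matrices, this is impossible at the working resolution: $K$ evenly spaced plane rotations and $K$ evenly spaced reflections produce almost the same data (Proposition 3.4).

The main new idea is to certify something weaker. Our test shows that a surviving candidate is close to one of polynomially many subspaces of bounded dimension, determined by the components. False candidates may survive, but there is room for only polynomially many of them.

### Background and Related Work

The analysis of Yi and Caramanis builds on the local theory of EM of Balakrishnan et al. (2017). Chen, Ma, Poor and Chen (2021) give a global algorithm for designs with independent Gaussian entries. It starts from the average of the components, whose row and column spaces must contain those of every component. This excludes the balanced pair $\pm\Gamma$, and their bounds depend on condition numbers. Rank-one measurements of a single matrix are studied by Cai and Zhang (2015) and Zhong et al. (2015). Chen and Meka (2020) learn a single polynomial of few linear forms under a nondegeneracy condition.

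For mixtures of *vectors* with Gaussian design, the dependence on $K$ has improved from exponential (Li and Liang, 2018) to subexponential (Chen, Li and Song, 2020) and quasi-polynomial (Diakonikolas and Kane, 2020). Diakonikolas and Kane (2025) estimate the density in polynomial time at constant noise. A recent preprint (arXiv:2612.50967) achieves polynomial time at every noise level, by combining moment estimates with rounds that move candidates closer to the true vectors. It is the closest work to ours. We follow the same coarse-to-fine plan and claim no novelty for the vector case. That result does not apply to matrices here, because a vectorized rank-one design is not Gaussian and has dimension $p^2$.

We borrow several tools. Nested projections for high moments come from Liu and Li (2022) and Diakonikolas and Kane (2025). Rounding by random reweighting comes from Barak et al. (2015) and Ma et al. (2016). Fourier tests on residuals come from Chen, Li and Song (2020). Section 4.3 is in the spirit of the enumeration of covariances in Bakshi et al. (2022).

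**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The projector onto $U$ is $P_U$, and $P_U^\perp=I-P_U$. A tensor in $(\mathbb R^p)^{\otimes d}$ has *rank at most $r$* if it lies in $U_1\otimes\cdots\otimes U_d$ with all $\dim U_j\le r$. This is multilinear rank, and for $d=2$ it is matrix rank. The vector $E[x_{-j}]\in\mathbb R^p$ is the contraction of $E$ with all $x_l$, $l\ne j$. A set is *$s$-separated* if its pairwise distances exceed $s$, and $d_H$ is Hausdorff distance. Constants $c,C$ may change between occurrences. Running times count real arithmetic operations, with eigendecompositions charged at polynomial cost.

Section 2 describes the model and the algorithm. Section 3 gives two conditions for convergence and states the main results. Section 4 constructs procedures that meet the conditions, and Section 5 proves the main theorems. The remaining proofs are in the appendices.

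## 2 A Multiscale Algorithm

### 2.1 Algorithm

We observe independent copies of $(x_1,\dots,x_d,Y)$, where
$$Y=\langle X,\Gamma_Z\rangle+W,\qquad X=x_1\otimes\cdots\otimes x_d .$$
The vectors $x_j\sim N(0,I_p)$ and the label $Z\in[K]$ are independent, and $\Pr(Z=k)=w_k$. Each $\Gamma_k$ has rank at most $r\le p$. We are given $\alpha\le1/2$, $H>0$ and $\sigma\ge0$ such that
$$w_k\ge\alpha,\qquad \|\Gamma_k\|\le H,\qquad \Pr(|W|>\sigma)\le\gamma .$$
The noise $W$ may depend arbitrarily on the design and the label, and $\gamma$ allows for heavy tails or outliers. Note that $K\le1/\alpha$. The procedures use $K$ only as an upper bound, so it need not be known.

> **Algorithm 1.** *Parameters:* $T,\epsilon,\Delta,\Lambda,N$.
>
> Set $\mathcal L_0=\{0\}$ and $\delta_0=H+2\Delta$. For $t=1,\dots,T$, put $\delta=\delta_{t-1}$ and do the following, with fresh samples in each step.
>
> 1. **Expansion.** For each $B\in\mathcal L_{t-1}$, compute a set $\mathrm{Expand}(B,\delta)$ of candidates of rank at most $r$.
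> 2. **Test.** Discard the candidates that fail the test at scale $\epsilon\delta$.
> 3. **Thinning.** Let $\mathcal L_t$ be a maximal $\delta/4$-separated subset of the rest. Abort if $|\mathcal L_t|>N$.
> 4. **Scale update.** Set $\delta_t=\delta_{t-1}/2+\Delta$.
>
> *Output* a maximal $2\Lambda\delta_T$-separated subset $\widehat{\mathcal L}$ of $\mathcal L_T$.

Thus $\delta_t=2^{-t}H+2\Delta$. The first term is an optimization error, and the second is a floor set by the noise.

Expansion and test both work with rescaled residuals. For a tensor $B$, a scale $s>0$ and a mode $j$, put
$$E_k=\frac{\Gamma_k-B}{s},\qquad R=\frac{Y-\langle X,B\rangle}{s},\qquad v=E_Z[x_{-j}],\qquad R^0=\langle x_j,v\rangle. \tag{2.1}$$
Then $R=R^0+W/s$, and $v$ is independent of $x_j$. So each mode is a linear regression with a random slope $v$, which lies in a union of $K$ subspaces of dimension at most $2r$.

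### 2.2 Example Models

**Tensors of bounded rank.** Here $r$ and $d$ are constants, while $K$ and $p$ grow. The case $d=1$ is mixed linear regression, and $d=2$ is mixed matrix sensing.

**Matrices of arbitrary rank.** Here $d=2$ and $r$ is unrestricted. An example is the balanced pair $\pm\Gamma$, for which $\mathbb E[YX]=0$.

## 3 General Computational and Statistical Guarantees

### 3.1 Framework

Fix $\epsilon\le1/4$, $\Lambda\ge1$ and $\eta_0\le1/4$. We require two conditions at every scale $\delta>2\Delta$.

**Condition 1 (Expansion).** For each fixed $B$ of rank at most $r$, with probability at least $1-\eta_0$, every $\Gamma_k$ with $\|\Gamma_k-B\|\le\delta$ is within $\epsilon\delta$ of a member of $\mathrm{Expand}(B,\delta)$.

**Condition 2 (Test).** Given the candidates of a round, the following hold together with probability at least $1-\eta_0$.

- (a) Every candidate within $\epsilon\delta$ of a component passes.
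- (b) Every candidate that passes is within $\Lambda\epsilon\delta$ of a component.
- (c) Every $\delta/4$-separated set of passing candidates has at most $N$ members.

Part (c) follows from (b) when $\Lambda\epsilon$ is small. However, our polynomial time expansion needs $\epsilon$ to be a constant, while $\Lambda$ grows with $K$. In that regime (c) needs its own proof.

**Lemma 3.1 (Convergence).** Under Conditions 1 and 2, with probability at least $1-(K+1)T\eta_0$, Algorithm 1 returns at most $K$ tensors and
$$d_H\big(\widehat{\mathcal L},\{\Gamma_1,\dots,\Gamma_K\}\big)\le3\Lambda\,(2^{-T}H+2\Delta).$$

### 3.2 Main Results

Let $T\ge1$ and $\eta\in(0,1/2)$.

**Theorem 3.2 (Bounded rank).** For all $r,d$ there is $C=C(r,d)$ such that the following holds whenever $\gamma\le\alpha^C$. Algorithm 1 can be run with
$$n=\lceil\alpha^{-C}\,p\,T\log(T/\eta)\rceil$$
samples, in time $n^C$. With probability at least $1-\eta$ it returns at most $K$ tensors of rank at most $r$, and
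$$d_H\big(\widehat{\mathcal L},\{\Gamma_1,\dots,\Gamma_K\}\big)\le\alpha^{-C}\big(2^{-T}H+\sigma\big).$$

**Theorem 3.3 (Matrices of arbitrary rank).** There is an absolute constant $C$ such that the following holds for $d=2$ whenever $\gamma\le\alpha^C/r^2$. Algorithm 1 can be run with
$$n=\lceil\alpha^{-C}\,p\,r^2\,T\log(T/\eta)\rceil$$
samples, in time $\exp(\alpha^{-C})\,n^C$. With probability at least $1-\eta$ it returns at most $K$ matrices of rank at most $r$, within Hausdorff distance $\alpha^{-C}(2^{-T}H+r\sigma)$ of the components.

Both theorems are proved in Section 5. The signal strength enters only through the number of rounds. If $\sigma=0$ and the components have integer entries, then $O(\log((2+H)/\alpha))$ rounds followed by rounding recover them exactly.

The noise must be amplified by a factor polynomial in $K$, even for $2\times2$ matrices.

**Proposition 3.4 (Noise amplification).** Let $d=p=r=2$, $n\ge2$ and $K\ge C\log n$. Let $W\sim N(0,\sigma^2)$ be independent of the design and label. There are two mixtures with $K$ equal weights such that every estimator based on $n$ samples has, on one of them, Hausdorff error at least $cK\sigma/\log^2n$ with probability at least $1/3$.

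For separated components, a local refinement removes this factor and averages out the noise.

**Corollary 3.5 (Minimax rate).** Let $d=2$, and let $W\sim N(0,\sigma^2)$ be independent of the design and label, with $\sigma>0$. Suppose $n/2$ samples suffice for Theorem 3.2 or 3.3 with $\eta=0.01$ and $T=\lceil\log_2(2+H/\sigma)\rceil$. Suppose also that
$$n\ge\alpha^{-C}rp\log^4n,\qquad \min_{k\ne l}\|\Gamma_k-\Gamma_l\|\ge\alpha^{-C}r\sigma\log^2n,$$
where $C$ is large compared with the constant of the theorem used. Then, in polynomial additional time, one obtains estimates that after relabeling satisfy, with probability at least $0.9$,
$$\sum_kw_k\|\widehat\Gamma_k-\Gamma_k\|^2\le C'\sigma^2\frac{Krp}{n},$$
where $C'$ is absolute.

This is the optimal order even when the labels are known (Cai and Zhang, 2015). The last two results are proved in Appendix C.

The exponents in the theorems are large, and we make no claim of practicality. We do not obtain a running time polynomial in $K$ and $r$ simultaneously. We also make no claim for matrix designs with independent Gaussian entries.

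## 4 Applications to Example Models

### 4.1 The Test

Fix a candidate $B$ and use (2.1) with $s=\epsilon\delta$. Put $\omega=\sqrt{2\log(1/\alpha)}$ and $\beta=\alpha^{1+4^d}$. If an event $\mathcal A$ depends only on $x_{-j}$, integrating over $x_j$ gives
$$\theta(\mathcal A):=\mathbb E[\cos(\omega R^0)\mid\mathcal A]=\mathbb E\big[\alpha^{\|v\|^2}\,\big|\,\mathcal A\big]. \tag{4.1}$$
We estimate $\theta(\mathcal A)$ by averaging $\cos(\omega R)$ over the samples in $\mathcal A$. The candidate *passes on $\mathcal A$* if the estimate is at least $3\beta/4$. The *basic test* uses only the sure event.

The *full test* adds events built from the candidate's own subspaces. For each mode $l$, choose orthonormal vectors $b_{l,1},\dots,b_{l,r}$ whose span contains the mode-$l$ space of $B$. Let $P_l$ project onto that span. For each mode $j$ and each $\iota=(\iota_l)_{l\ne j}\in[r]^{d-1}$, the candidate must also pass on
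$$\mathcal A_{j,\iota}=\big\{\|P_lx_l-b_{l,\iota_l}\|\le\rho\text{ for all }l\ne j\big\},\qquad\rho=\frac1{4d\,r^{d/2}}.$$
These events have probability at least $c(r,d)>0$.

**Lemma 4.1 (What the test certifies).** There is $\Lambda$ with $1\le\Lambda\le\alpha^{-C(d)}$ such that the following hold if all estimates are accurate to $\beta/4$.

- (a) If $B$ is within $s$ of a component, it passes both tests.
- (b) If $B$ passes the basic test, it is within $\Lambda s$ of a component.
- (c) If $B$ passes the full test, it is within $C_0s$ of a subspace in a family $\mathcal U$, where $C_0=2d\,3^dr^{d/2}$. The family depends only on the components. It has at most $K^{dr^{d-1}}$ members, each of dimension at most $r^{d^2}$.

The proof is in Appendix A. The point of (c) is that $C_0$ does not depend on $\alpha$.

### 4.2 Tensors of Bounded Rank

Fix $B$ and a mode $j$, and use (2.1) with $s=\delta$. Define a measure $\nu$ on the unit sphere of $\mathbb R^{p+1}$, and its moment matrices, by
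$$u(v)=\frac{(v,-1)}{\sqrt{1+\|v\|^2}},\qquad\int f\,d\nu=\mathbb E\frac{f(u(v))}{\sqrt{1+\|v\|^2}},\qquad M_l=\int u^{\otimes l}(u^{\otimes l})^\top d\nu .$$
The total mass of $\nu$ is at most one. The matrix $M_l$ is positive semidefinite, of rank at most $K(3r)^l$. We need $l$ of order $\log(1/\alpha)$, so $M_l$ is too large to write down.

Given an estimate $\widehat M$ of $M_{m+1}$ and a product $g=g_1\otimes\cdots\otimes g_m$, put $\widehat A(g)=(g\otimes I)^\top\widehat M(g\otimes I)$. This is a square matrix of size $p+1$.

**Lemma 4.2 (Moments).** Let $m\ge1$, $\xi\in(0,1)$, $S=K(3r)^{m+1}$ and $n_0=(S/\xi)^C$, with $C$ absolute. Suppose $\sigma/\delta+\sqrt\gamma\le1/n_0$. From $n_0p\log(1/\eta_0)$ samples one obtains a representation of a symmetric matrix $\widehat M$ such that $\|\widehat M-M_{m+1}\|_*\le\xi$ with probability at least $1-\eta_0$. Building it and evaluating $\widehat A(g)$ take time polynomial in the number of samples.

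**Lemma 4.3 (Rounding).** There is an absolute $c_1>0$ such that the following holds. For $\epsilon_1,\beta_1\in(0,1/2)$, put
$$m=\Big\lceil\frac4{\epsilon_1^2}\log\frac4{\beta_1\epsilon_1^2}\Big\rceil,\qquad\xi=\frac{\beta_1\epsilon_1^2}{4\cdot50^{m}}.$$
Suppose $\|\widehat M-M_{m+1}\|_*\le\xi$, and $\nu$ gives mass at least $\beta_1$ to the ball of radius $c_1\epsilon_1^2$ around a unit vector $u_0$. Draw $g_1,\dots,g_m$ independently from $N(0,I_{p+1})$. With probability at least $50^{-m}/4$, the top eigenvector of $\widehat A(g)$ is within $4\epsilon_1$ of $u_0$ or $-u_0$.

Repeating the draw produces vectors that nearly span the mode spaces of each nearby $E_k$. A search in bounded dimension then finds $E_k$.

**Lemma 4.4 (Expansion for bounded rank).** Let $C=C(r,d,\epsilon)$ be large, and suppose $\sigma/\delta+\sqrt\gamma\le\alpha^C$. Condition 1 can be met with $\alpha^{-C}p\log(1/\eta_0)$ samples, in polynomial time, with at most $(\alpha^{-1}\log(1/\eta_0))^C$ candidates.

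These three lemmas are proved in Appendix B.

### 4.3 Matrices of Arbitrary Rank

For matrices, moments of order two and four confine the nearby components to a space whose dimension does not depend on the rank.

**Lemma 4.5 (Expansion for matrices).** Let $d=2$ and $n_0=(\alpha\epsilon)^{-C}$, with $C$ absolute. Suppose $\sigma/\delta+\sqrt\gamma\le1/(n_0r)$. Condition 1 can be met with $n_0pr^2\log(1/\eta_0)$ samples and at most $e^{n_0}$ candidates, each computed in polynomial time.

The proof is in Appendix C.1.

## 5 Proof of Main Results

**Proof of Lemma 3.1.** We show by induction that every component is within $\delta_t$ of $\mathcal L_t$. This holds for $t=0$. In round $t$, apply Condition 1 to one nearest list member for each component, and then apply Condition 2. Together they fail with probability at most $(K+1)\eta_0$.

Otherwise each component is within $\epsilon\delta_{t-1}$ of a passing candidate. It is therefore within $(\epsilon+1/4)\delta_{t-1}\le\delta_t$ of $\mathcal L_t$. By (c), the algorithm does not abort.

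By (b), each member of $\mathcal L_T$ is within $\Lambda\epsilon\delta_{T-1}\le\Lambda\delta_T$ of a component. Two members of $\widehat{\mathcal L}$ cannot be this close to the same component, so $|\widehat{\mathcal L}|\le K$. By maximality, each component is within $(2\Lambda+1)\delta_T$ of $\widehat{\mathcal L}$. ∎

In both theorems we take $\eta_0=\eta/((K+1)T)$, and $\Lambda$ from Lemma 4.1. For a test event $\mathcal A$, replacing $R^0$ by $R$ changes (4.1) by at most
$$\omega\sigma/(\epsilon\delta)+2\gamma/\Pr(\mathcal A). \tag{5.1}$$
Suppose a round needs $q$ estimates and the events have probability at least $\pi$. By the Chernoff and Hoeffding bounds, one batch of $C\pi^{-1}\beta^{-2}\log(q/\eta_0)$ samples puts all estimates within $\beta/8$ of their means, with probability at least $1-\eta_0$.

**Proof of Theorem 3.2.** Use the full test, Lemma 4.4 and $\epsilon=1/(16C_0)$. Take $\Delta=\alpha^{-C_1}\sigma$, with $C_1=C_1(r,d)$ large. If $\gamma\le\alpha^{C_1}$, the noise hypothesis of Lemma 4.4 holds and (5.1) is at most $\beta/8$. So Condition 1 holds, and Lemma 4.1 gives Condition 2(a) and (b).

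For (c), take a $\delta/4$-separated set of passing candidates. Assign to each a component within $\Lambda\epsilon\delta$ and a subspace in $\mathcal U$ within $\delta/16$. Consider the candidates with the same assignment, and project them onto their subspace. The projections are $\delta/8$-separated and lie in a ball of radius $\Lambda\delta$. Comparing volumes gives (c) with
$$N=K^{1+dr^{d-1}}(1+16\Lambda)^{r^{d^2}}\le\alpha^{-C}.$$

A round therefore has at most $(\alpha^{-1}\log(1/\eta_0))^C$ candidates and uses at most $\alpha^{-C}p\log(1/\eta_0)$ samples. Lemma 3.1 completes the proof. ∎

**Proof of Theorem 3.3.** Use the basic test, Lemma 4.5, $\epsilon=1/(10\Lambda)$ and $\Delta=\alpha^{-C_1}r\sigma$. For a large absolute $C_1$ and $\gamma\le\alpha^{C_1}/r^2$, Condition 1 and Condition 2(a) and (b) hold as before. Passing candidates are now within $\delta/10$ of a component, so (c) holds with $N=K$.

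A round has at most $\exp(\alpha^{-C})$ candidates. Only the logarithm of this number enters the sample size of the test. Apply Lemma 3.1. ∎

## A Proofs about the Test

**Proof of Lemma 4.1.** (a) Given a test event, the vectors $x_l$, $l\ne j$, remain independent. Each has second moment at most $4I$. Indeed, on $\mathcal A_{j,\iota}$ we have $\|P_lx_l\|\le2$, while $(I-P_l)x_l$ remains an independent centered Gaussian. So $\|E_k\|\le1$ implies $\mathbb E[\|v\|^2\mid\mathcal A,Z=k]\le4^d$. Jensen's inequality in (4.1) gives $\theta(\mathcal A)\ge\alpha\cdot\alpha^{4^d}=\beta$.

For the other parts, suppose $B$ passes on $\mathcal A$. Then $\theta(\mathcal A)\ge\beta/2$, so $\alpha^{\|v\|^2}\ge\beta/4$ with conditional probability at least $\beta/4$. Since $\beta/4\ge\alpha^{3+4^d}$ and $3+4^d\le9^d$,
$$\Pr\big(\|v\|\le3^d\mid\mathcal A\big)\ge\beta/4. \tag{A.1}$$

(b) Apply (A.1) to the sure event. Some $k$ has $\Pr(\|E_k[x_{-j}]\|\le3^d)\ge\beta/4$. By Lemma D.1, $\|E_k\|\le3^d(Cd/\beta)^d=:\Lambda$.

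(c) Write $\Gamma_k\in U_{k,1}\otimes\cdots\otimes U_{k,d}$ with $\dim U_{k,j}\le r$, and fix a mode $j$. By (A.1), for each $\iota$ there are a label $k_\iota$ and a point $x^\iota\in\mathcal A_{j,\iota}$ with
$$\big\|\Gamma_{k_\iota}[x^\iota_{-j}]-B[x^\iota_{-j}]\big\|\le3^ds.$$
Let $U_j=\sum_\iota U_{k_\iota,j}$, which has dimension at most $r^d$. It contains every $\Gamma_{k_\iota}[x^\iota_{-j}]$, so $\|P_{U_j}^\perp B[x^\iota_{-j}]\|\le3^ds$.

View $B$ as a $p\times r^{d-1}$ matrix $B_{(j)}$, using the orthonormal basis $b_\iota=\bigotimes_{l\ne j}b_{l,\iota_l}$. Let $\Xi$ be the square matrix whose column $\iota$ holds the coordinates of $\bigotimes_{l\ne j}P_lx^\iota_l$ in this basis. Then the columns of $B_{(j)}\Xi$ are the vectors $B[x^\iota_{-j}]$.

Each column of $\Xi-I$ has norm at most $(1+\rho)^{d-1}-1\le2d\rho$. Hence $\|\Xi-I\|\le1/2$ and $\|\Xi^{-1}\|_{\rm op}\le2$. It follows that
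$$\|P_{U_j}^\perp B_{(j)}\|\le2\|P_{U_j}^\perp B_{(j)}\Xi\|\le2r^{d/2}3^ds.$$
Summing over the modes shows that $B$ is within $C_0s$ of $U_1\otimes\cdots\otimes U_d$. This space has dimension at most $r^{d^2}$ and is determined by $dr^{d-1}$ labels. ∎

## B Proofs about Tensors of Bounded Rank

### B.1 Proof of Lemma 4.2

Put $\tilde x=(x_j,R)$ and $\zeta=\tilde x+\mathrm iz$, where the algorithm draws $z\sim N(0,I_{p+1})$. For a real tensor $\Phi$ of order $2l$ and norm one, define
$$F_\Phi=\frac{(-1)^l}{(2l-1)!!}\,e^{-R^2/2}\,\mathrm{Re}\langle\Phi,\zeta^{\otimes2l}\rangle,$$
where the pairing is bilinear. We claim that
$$\mathbb EF_\Phi^2\le C^l,\qquad\Big|\mathbb EF_\Phi-\int\langle\Phi,u^{\otimes2l}\rangle\,d\nu\Big|\le C^l\big(\sigma/\delta+\sqrt\gamma\big). \tag{B.1}$$

*The mean without noise.* Take $R=R^0$ and condition on $v$. Weighting the law of $x_j$ by $e^{-\langle x_j,v\rangle^2/2}$ gives total mass $(1+\|v\|^2)^{-1/2}$. After normalization, $\tilde x$ has density proportional to $e^{-\|\tilde x\|^2/2}$ on the hyperplane orthogonal to $u=u(v)$. Thus $\tilde x\sim N(0,I-uu^\top)$ and $\mathbb E\zeta\zeta^\top=-uu^\top$. Wick's formula gives
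$$\mathbb E\zeta^{\otimes2l}=(-1)^l(2l-1)!!\,u^{\otimes2l}.$$
So $F_\Phi$ is unbiased when there is no noise.

*A bound uniform in $R$.* Let $q$ be a form of degree $a\ge1$ whose coefficient tensor has norm at most one. Let $y$ have independent standard Gaussian real and imaginary parts. The monomials in $y$ are orthogonal, with $\mathbb E|y^\mu|^2=2^{|\mu|}\mu!$. Hence $\mathbb E|q(y)|^2\le2^aa!$.

Write $q(y)=\sum_{b\le a}q_b(y_1,\dots,y_p)\,y_{p+1}^b$. Orthogonality gives $\mathbb E|q_b|^2\le2^aa!/(2^bb!)$. The first $p$ coordinates of $\zeta$ have the same law as those of $y$, and they are independent of $z_{p+1}$. Also, since $R^{2b}e^{-R^2/2}\le2^bb!$,
$$\mathbb E\sup_{R\in\mathbb R}e^{-R^2/2}(R^2+z_{p+1}^2)^b\le2\cdot4^bb!.$$
Summing over $b$ shows that $\sup_Re^{-R^2/4}|q(\zeta)|$ has $L^2$ norm at most $C^a\sqrt{a!}$.

Apply this to $\langle\Phi,\zeta^{\otimes2l}\rangle$ and to its derivative in the last coordinate, whose coefficient tensor has norm at most $2l$. Use also $|R|e^{-R^2/4}\le1$ and $((2l-1)!!)^2\ge(2l)!/(2l+1)$. We find that $\sup_R|F_\Phi|$ and $\sup_R|\partial_RF_\Phi|$ have $L^2$ norm at most $C^l$. Since $\min\{1,|R-R^0|\}$ has $L^2$ norm at most $\sigma/\delta+\sqrt\gamma$, Cauchy–Schwarz proves (B.1).

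*Nested projections.* Put $\tau=\xi^2/(64(m+1)S)$. Estimate $M_1$ by the average of $e^{-R^2/2}(I-\tilde x\tilde x^\top)$. Its quadratic form at a unit vector $w$ has the same mean as $F_{w\otimes w}$, and is sub-exponential with an absolute constant. By Bernstein's inequality and a net, $C\tau^{-2}p\log(1/\eta_0)$ samples give operator norm error at most $\tau$. Let $V_1$ be spanned by the top $S$ eigenvectors, or by all of them if there are fewer.

For $l=2,\dots,m+1$, use a fresh batch to estimate the compression of $M_l$ to $V_{l-1}\otimes V_1$. For orthonormal basis vectors $\phi,\phi'$, estimate the corresponding entry to within $\tau/S^2$ by a median of means of $F_{\phi\otimes\phi'}$. The operator norm error is then at most $\tau$. Let $V_l\subseteq V_{l-1}\otimes V_1$ be spanned by the top $S$ eigenvectors. Since $S\ge3^{m+1}$, (B.1) shows that the stated sample size and noise bound suffice for all these estimates.

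Let $\Pi_l$ project onto $V_l$. The coordinates of $\Pi_l(y_1\otimes\cdots\otimes y_l)$ are computed from those of $\Pi_{l-1}(y_1\otimes\cdots\otimes y_{l-1})$ and $\Pi_1y_l$ in $O(S^3)$ operations. This evaluates both $F_{\phi\otimes\phi'}$ and $\widehat A(g)$ in polynomial time.

*The error.* Let $e_l=\int(1-\|\Pi_lu^{\otimes l}\|^2)\,d\nu$. Lemma D.2 and the inequality $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$ give
$$e_1\le2S\tau,\qquad e_l\le e_{l-1}+e_1+2S\tau.$$
So $e_l\le4lS\tau$. Let $\widehat M$ be the last estimate, compressed to $V_{m+1}$. For a unit vector $y$ and a projector $\Pi$, we have $\|yy^\top-\Pi yy^\top\Pi\|_*\le2\|y-\Pi y\|$. Therefore
$$\|\widehat M-M_{m+1}\|_*\le S\tau+2\sqrt{e_{m+1}}\le\xi.\qquad∎$$

### B.2 Proof of Lemma 4.3

Put $t_i=\langle g_i,u_0\rangle$. The event $\mathcal E$ that all $t_i\ge2$ has probability at least $50^{-m}$. On $\mathcal E$, define
$$\psi(u)=\prod_i\frac{\langle g_i,u\rangle^2}{t_i^2},\qquad A=(g\otimes I)^\top M_{m+1}(g\otimes I)=\Big(\prod_it_i^2\Big)\int\psi(u)\,uu^\top d\nu.$$
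Let $a_u=\langle u,u_0\rangle$ and $b_u=\sqrt{1-a_u^2}$. Given the $t_i$, the ratios $\langle g_i,u\rangle/t_i$ are independent, with laws $N(a_u,b_u^2/t_i^2)$. Each of the next three bounds holds with probability at least $3/4$ given $\mathcal E$.

*Far points.* We have $\mathbb E[\psi(u)\mid\mathcal E]\le(1-3b_u^2/4)^m$. Markov's inequality gives
$$\int_{b_u>\epsilon_1}\psi\,d\nu\le4e^{-m\epsilon_1^2/2}.$$

*Near points.* Suppose $y\sim N(a,b^2)$ with $|a-1|\le h$ and $0\le b\le h\le1/4$. Then $\mathbb E|\log|y||\le Ch$. Indeed, $|\log|y||\le2|y-1|$ when $|y|\ge1/2$, and the density of $y$ on $[-1/2,1/2]$ is $O(h)$.

So for small $c_1$, the $\nu$-average of $|\log\psi|$ over the ball around $u_0$ has expectation at most $m\epsilon_1^2/16$. The inequalities of Markov and Jensen give
$$\int\psi\,d\nu\ge\beta_1e^{-m\epsilon_1^2/4}.$$

*Estimation error.* For a unit vector $\phi$, $\mathbb E\|(g\otimes I)^\top\phi\|^2=1$. Expanding $\widehat M-M_{m+1}$ in eigenvectors gives $\mathbb E\|\widehat A(g)-A\|_*\le\xi$. Hence, by Markov's inequality given $\mathcal E$,
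$$\|\widehat A(g)-A\|_*\le4\cdot50^m\xi=\beta_1\epsilon_1^2.$$

Suppose all three bounds hold. Then $\operatorname{tr}A\ge\beta_1$. By the choice of $m$, far points carry at most an $\epsilon_1^2$ fraction of $\int\psi\,d\nu$. So $\bar A=A/\operatorname{tr}A$ satisfies $u_0^\top\bar Au_0\ge1-2\epsilon_1^2$. The top eigenvector $\hat u$ of $\widehat A(g)$ then satisfies $\hat u^\top\bar A\hat u\ge1-4\epsilon_1^2$. Since $\bar A\succeq0$ has trace one,
$$2-6\epsilon_1^2\le\|u_0u_0^\top+\hat u\hat u^\top\|_{\rm op}=1+|\langle u_0,\hat u\rangle|.$$
Thus $\hat u$ is within $\sqrt{12}\,\epsilon_1$ of $u_0$ or $-u_0$. ∎

### B.3 Proof of Lemma 4.4

Put $c_d=3^{-d}/2$, $D=2/\sqrt{c_d}$ and $\epsilon_1=\epsilon/(256d^2rD)$. A ball of radius $D$ in dimension at most $2r$ can be partitioned into at most $q=(CD/\epsilon_1^2)^{2r}$ cells of diameter at most $c_1\epsilon_1^2$. Put $\beta_1=\alpha c_d/(8qD)$, and take $m$ and $\xi$ from Lemma 4.3. Then $m\le C\log(1/\alpha)$, so $50^m$, $S$ and $1/\xi$ are all at most $\alpha^{-C}$.

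*The procedure.*

1. For each mode $j$, run Lemma 4.2 with failure probability $\eta_0/(2d)$.
2. For each mode, draw $g$ independently $\lceil4\cdot50^m\log(4rdK/\eta_0)\rceil$ times. Each time, record the first $p$ coordinates of the top eigenvector of $\widehat A(g)$.
3. Enumerate all $(\widehat U_1,\dots,\widehat U_d)$ in which $\widehat U_j$ is spanned by at most $2r$ recorded vectors of mode $j$.
4. For each point $E$ of an $\epsilon/(4d)$-net of the unit ball of $\bigotimes_j\widehat U_j$, output the rank-$r$ truncated higher-order SVD of $B+\delta E$.

The stated bounds on samples, time and candidates follow.

*The subspaces.* Fix $k$ with $\|E_k\|\le1$ and a mode $j$. The vector $v=E_k[x_{-j}]$ lies in a space of dimension at most $2r$, and $\Pr(\|v\|>D)\le c_d/4$. Partition the ball of radius $D$ in that space as above. Let $\mathcal G$ be the union of the cells of probability at least $c_d/(4q)$. Then $\Pr(v\in\mathcal G)\ge1-c_d/2$.

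The map $v\mapsto u(v)$ is 1-Lipschitz, and $\sqrt{1+\|v\|^2}\le2D$ on the ball. So Lemma 4.3 applies to $u(v_0)$ for every $v_0\in\mathcal G$.

Choose a basis $v_1,\dots,v_a\in\mathcal G$ of the span of $\mathcal G$ whose volume is at least half the supremum. Here $a\le2r$. By Cramer's rule, every point of $\mathcal G$ is a combination of the $v_i$ with coefficients in $[-2,2]$. (This is a barycentric spanner in the sense of Awerbuch and Kleinberg, 2004.)

There are at most $2rdK$ such basis vectors over all $k$ and $j$. With probability at least $1-\eta_0$, every $u(v_i)$ is within $4\epsilon_1$ of one of the eigenvectors, up to sign. Let $\widehat U_j$ be spanned by the corresponding recorded vectors. Each $v_i$ is within $8D\epsilon_1$ of $\widehat U_j$, so every point of $\mathcal G$ is within $32rD\epsilon_1$ of it.

Let $E'$ be $E_k$ with $P^\perp_{\widehat U_j}$ applied in mode $j$. By Lemma D.1, $\|P^\perp_{\widehat U_j}v\|\ge\|E'\|/2$ with probability at least $c_d$. This event meets $\{v\in\mathcal G\}$, so $\|E'\|\le64rD\epsilon_1$.

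*The candidate.* Summing over modes, $E_k$ is within $\epsilon/(4d)$ of $\bigotimes_j\widehat U_j$. Hence some $B+\delta E$ is within $\epsilon\delta/(2d)$ of $\Gamma_k$. The truncated higher-order SVD moves a tensor by at most $\sqrt d$ times its distance from the tensors of rank at most $r$ (De Lathauwer et al., 2000). The resulting candidate is within $(1+\sqrt d)\epsilon\delta/(2d)\le\epsilon\delta$ of $\Gamma_k$. ∎

## C Proofs about Matrices

In this appendix we write $a=x_1$ and $b=x_2$.

### C.1 Proof of Lemma 4.5

Use (2.1) with $s=\delta$ and $v=E_Zb$. Put $h(v)=(1+\|v\|^2)^{-3/2}$. The calculation in Appendix B.1 gives, for any matrix $G$,
$$M:=\mathbb E\big[e^{-(R^0)^2/2}(I-aa^\top)\big]=\mathbb E[h(v)vv^\top],$$
$$Q(G):=\mathbb E\big[e^{-(R^0)^2/2}\big(\|Gb\|^2-(a^\top Gb)^2\big)\big]=\mathbb E[h(v)\langle v,Gb\rangle^2].$$
The matrix $M$ is positive semidefinite, with trace at most one and rank at most $2Kr$.

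Suppose $\|E_k\|\le D$, where $D\ge1$. Given $Z=k$, we have $\mathbb E[1/h(v)]\le\mathbb E(1+\|v\|^2)^2\le6D^4$. By Cauchy–Schwarz, $\mathbb E[h(v)f^2]\ge(\mathbb E|f|)^2/(6D^4)$ for any $f$. Taking $f=\langle w,v\rangle$ and $f=\langle v,Gb\rangle$ gives
$$M\succeq\frac{\alpha}{10D^4}E_kE_k^\top,\qquad Q(G)\ge\frac{\alpha}{6D^4}\langle E_k,G\rangle^2. \tag{C.1}$$
Choose $\tau_1=c\alpha^2\epsilon^2$, then $D_1=(C/\tau_1)^8$, and then $\tau=\alpha\tau_1/(40D_1^4)$.

*Row and column spaces.* As in Appendix B.1, estimate $M$ to operator norm error $\tau/(2r)$, using $C\tau^{-2}r^2p\log(1/\eta_0)$ samples. Let $V$ be spanned by the top $\min\{2Kr,p\}$ eigenvectors. By Lemma D.2 and (C.1), $\|P_V^\perp E_k\|^2\le20K\tau/\alpha$ whenever $\|E_k\|\le1$.

Split $V=J\oplus L$, where $J$ is spanned by the first $\lceil1/\tau\rceil$ of these eigenvectors, or by all of them if there are fewer. Since $\operatorname{tr}M\le1$, we have $w^\top Mw\le2\tau$ for every unit $w\in L$. Construct $V'=J'\oplus L'$ in the same way for the other mode. Then
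$$V\otimes V'=(J\otimes J')\oplus(L\otimes V')\oplus(J\otimes L').$$
The first block has dimension at most $\lceil1/\tau\rceil^2$. We now reduce the other two.

*The form $Q$ has at most $K$ large eigenvalues on $L\otimes V'$.* Let $G\in L\otimes V'$ have norm one and be orthogonal to all $E_k$. If $\|E_k\|\le D_1$, then (C.1) gives
$$\mathbb E\langle E_kb,Gb\rangle^2\le\langle E_k,G\rangle^2+2\|E_k^\top G\|^2\le2\|P_LE_k\|_{\rm op}^2\le40D_1^4\tau/\alpha=\tau_1.$$
If $\|E_k\|>D_1$, condition on $Z=k$ and split at $\|v\|^2=D_1$. Lemma D.1 gives $\mathbb E(1+\|v\|^2)^{-1}\le CD_1^{-1/4}$, so
$$\mathbb E[h(v)\langle v,Gb\rangle^2]\le\big(\mathbb E(1+\|v\|^2)^{-1}\big)^{1/2}\big(\mathbb E\|Gb\|^4\big)^{1/2}\le CD_1^{-1/8}\le\tau_1.$$
Thus $Q(G)\le\tau_1$, and the $(K+1)$-st eigenvalue of $Q$ on $L\otimes V'$ is at most $\tau_1$.

*Estimating $Q$.* Let $q=\dim V=\dim V'$, and let $\bar a,\bar b$ be the projections of $a,b$ onto these spaces. Average $e^{-R^2/2}(I-\bar a\bar a^\top)\otimes\bar b\bar b^\top$ over $m$ fresh samples. By Cauchy–Schwarz, the bias in operator norm is $O(\sigma/\delta+\sqrt\gamma)$.

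The expected square of a summand is at most $(q+1)(q+2)I$, and the fourth moment of its operator norm is $O(q^8)$. By Lemma D.3, the root mean square fluctuation is at most
$$C\big(q\sqrt{\log(2q)/m}+q^2\log(2q)\,m^{-3/4}\big).$$
So $m=Cq^3/\tau_1^2\le CK^2r^2p/\tau_1^2$ samples give error $\tau_1/3$ with probability $0.9$. Take $O(\log(1/\eta_0))$ independent estimates, and choose one within $2\tau_1/3$ of a majority. It has error at most $\tau_1$, except with probability $\eta_0/4$.

*The candidates.* Let $\mathcal G$ be the top $K$-dimensional eigenspace of this estimate on $L\otimes V'$. Every unit $G\in L\otimes V'$ orthogonal to $\mathcal G$ has $Q(G)\le3\tau_1$. By (C.1), if $\|E_k\|\le1$, the projection of $E_k$ onto $L\otimes V'$ is within $\sqrt{18\tau_1/\alpha}$ of $\mathcal G$. Exchanging the modes gives a space $\mathcal G'$ for the block $J\otimes L'$.

For small $c$, every such $E_k$ is therefore within $\epsilon/4$ of $(J\otimes J')+\mathcal G+\mathcal G'$. This space has dimension at most $(\alpha\epsilon)^{-C}$. For each $E$ in an $\epsilon/4$-net of its unit ball, output the best rank-$r$ approximation of $B+\delta E$. Truncation at most doubles the distance to $\Gamma_k$, so Condition 1 holds. ∎

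### C.2 Proof of Proposition 3.4

The example is a discrete form of the mean value theorem of Ásgeirsson (1937). Scale so that $\sigma=1$. Put $\ell=C\log n$ and $\lambda=K/\ell^2$. Let $\Gamma_k$ be $\lambda$ times the rotation by $2\pi k/K$, and let $\Gamma'_k=\Gamma_k\,\mathrm{diag}(1,-1)$. Then $\|\Gamma_k-\Gamma'_l\|=2\lambda$ for all $k,l$.

Given $(a,b)$, put $A=\lambda\|a\|\|b\|$ and $f(\vartheta,y)=\phi(y-A\cos\vartheta)$, where $\phi$ is the standard normal density. Under either mixture, the density of $Y$ is the average of $f(\vartheta,\cdot)$ over $K$ evenly spaced angles. Only the offset of the angles differs.

Suppose $\|a\|\|b\|\le\ell$, so that $A\le K/\ell$. Put $s=\ell/K\le1$. For real $\vartheta$,
$$\int|f(\vartheta\pm\mathrm is,y)|\,dy\le e^{A^2\sinh^2(s)/2}\le3.$$
By shifting the contour, the $j$-th Fourier coefficient $f_j$ in $\vartheta$ has $L^1(dy)$ norm at most $3e^{-|j|s}$. Averaging over $K$ evenly spaced angles retains only the multiples of $K$. So both densities are within $10e^{-\ell}$ of $f_0$ in $L^1$.

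Finally, $\Pr(\|a\|\|b\|>\ell)\le(1+\ell)e^{-\ell}$. The two laws of $n$ samples are therefore within total variation $n(11+\ell)e^{-\ell}\le1/3$. No output is at Hausdorff distance less than $\lambda$ from both sets of components. ∎

### C.3 Proof of Corollary 3.5

*Initialization.* Apply the theorem to half of the sample, with the largest permitted $\gamma$ and noise level $\sigma\sqrt{2\log(2/\gamma)}$. The Hausdorff error is at most $\delta_*:=\alpha^{-C_1}r\sigma\sqrt{\log n}\le n\sigma$, where $C_1$ depends only on the constant of that theorem. By separation, there is exactly one output $B_k$ within $\delta_*$ of each $\Gamma_k$. Condition on these outputs.

*Labels.* Put $\tau=C\delta_*\log n$, and let $\mathcal A$ be the event that $|\langle X,B_k-B_l\rangle|>2\tau$ for all $k\ne l$. Lemma D.1 and the separation give $\Pr(\mathcal A^c)\le10^{-4}$.

By sub-exponential tails, with probability $0.99$ all remaining samples satisfy $|Y-\langle X,B_Z\rangle|\le\tau$. The nearest prediction then gives the true label of every sample in $\mathcal A$. It thus suffices to analyze the procedure below with the true labels.

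*Iteration.* Fix $k$ and put $\chi_i=\mathbf 1\{X_i\in\mathcal A,\ Z_i=k\}$. Let $\hat w_k$ be the mean of $\chi_i$ over a further quarter of the sample. With probability $0.99$, every $\hat w_k$ is within $2\%$ of $w_k$. Starting from $B=B_k$, repeatedly replace $B$ by the best rank-$r$ approximation $B^+$ of
$$B+\frac1{\hat w_km}\sum_{i=1}^m\chi_i\,(Y_i-\langle X_i,B\rangle)\,X_i,$$
using a fresh batch of $m\ge cn/\log n$ samples each time.

Write this matrix as $\Gamma_k+N_1+N_2$, where $N_2$ is its deviation from its mean. Optimality of $B^+$ gives $\|B^+-\Gamma_k\|^2\le2\langle B^+-\Gamma_k,N_1+N_2\rangle$, so
$$\|B^+-\Gamma_k\|\le2\|N_1\|+2\sqrt{2r}\,\|N_2\|_{\rm op}.$$
Put $E=\Gamma_k-B$. For unit $G$ we have $\mathbb E[\mathbf 1_{\mathcal A^c}\langle X,G\rangle^2]\le3\sqrt{\Pr(\mathcal A^c)}\le0.03$. Hence $\|N_1\|\le\|E\|/8$.

The term $N_2$ has two parts.

- The sum $\sum_i\chi_i\langle X_i,E\rangle X_i$ has variance parameter $O(w_kmp\|E\|^2)$. Its largest summand has root mean square norm $O(p\log^2n\,\|E\|)$. Since $w_km\ge Crp\log^3n$, Lemma D.3 shows that this part contributes at most $\|E\|/4$ to the root mean square error.
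- For $\sum_i\chi_iW_iX_i$, Jensen's inequality lets us replace $\chi_i$ by $\mathbf 1\{Z_i=k\}$. Apply Lemma D.4, first to the $a_i$ and then to the $b_i$. The mean square operator norm is at most $C\sigma^2(w_kmp+p^2\log n)$.

The root mean square errors therefore satisfy
$$e^+\le e/2+C\sigma\sqrt{rp/(w_km)}.$$
Run $T'=\lceil2\log_2n\rceil$ steps, with batch sizes $m_t=\lfloor\frac n{12}(2^{t-T'}+1/T')\rfloor$. These use at most $n/4$ samples. Summing the geometric series gives $\mathbb E\|\widehat\Gamma_k-\Gamma_k\|^2\le C\sigma^2rp/(w_kn)$. Multiply by $w_k$, sum over $k$, and apply Markov's inequality. ∎

## D Supporting Lemmas

**Lemma D.1.** Let $f$ be the contraction of a nonzero tensor $E$ of order $d$ with some or all of $x_1,\dots,x_d$. Then $\mathbb E\|f\|^2=\|E\|^2$ and $\mathbb E\|f\|^4\le3^d\|E\|^4$. Moreover, for every $s>0$,
$$\Pr(\|f\|\ge\|E\|/2)\ge3^{-d}/2,\qquad\Pr(\|f\|\le s\|E\|)\le Cd\,s^{1/d}.$$

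*Proof.* Contract one mode at a time, using $\mathbb E\|Ax\|^2=\|A\|^2$ and $\mathbb E\|Ax\|^4\le3\|A\|^4$. The first probability bound follows by Paley–Zygmund. Carbery and Wright (2001) prove that a nonzero polynomial $P$ of degree at most $D$ in Gaussian variables satisfies $\Pr(|P|\le t\,\mathbb E|P|)\le CDt^{1/D}$. Apply this to $P=\|f\|^2$ with $D=2d$. ∎

**Lemma D.2.** Let $A\succeq0$ have rank at most $S$, and let $\widehat A$ be symmetric with $\|\widehat A-A\|_{\rm op}\le\tau$. If $\Pi$ projects onto the top $S$ eigenvectors of $\widehat A$, then $\operatorname{tr}((I-\Pi)A)\le2S\tau$.

*Proof.* By Weyl's inequality, the other eigenvalues of $\widehat A$ are at most $\tau$. So $(I-\Pi)A(I-\Pi)$ has norm at most $2\tau$ and rank at most $S$. ∎

**Lemma D.3 (Tropp, 2016).** Let $A=\sum_iA_i$ be a sum of independent centered $q\times q$ random matrices. Define its variance parameter as $\varsigma=\max\{\|\mathbb EAA^\top\|_{\rm op},\|\mathbb EA^\top A\|_{\rm op}\}$. Then
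$$\big(\mathbb E\|A\|_{\rm op}^2\big)^{1/2}\le C\sqrt{\varsigma\log(2q)}+C\log(2q)\big(\mathbb E\max_i\|A_i\|_{\rm op}^2\big)^{1/2}.$$

**Lemma D.4.** If $G$ is a standard Gaussian matrix with $p$ rows and $A$ is a fixed matrix, then $\mathbb E\|GA\|_{\rm op}^2\le C(p\|A\|_{\rm op}^2+\|A\|^2)$.

*Proof.* Chevet's inequality gives $\mathbb E\|GA\|_{\rm op}\le\sqrt p\,\|A\|_{\rm op}+\|A\|$. The Gaussian Poincaré inequality bounds the variance by $\|A\|_{\rm op}^2$. ∎
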